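# Sharp Bounds from Samples with Irrelevant Data, Ordered Verification and Censored Nondetects

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample mixes measurements from a distribution $F$ of interest with irrelevant ones. A measurement $x$ from $F$ is verified with unknown probability $v(x)$, and an irrelevant measurement is never verified. For uncensored data, Lambert and Tierney (1997) found the sharp bounds on $\int\phi\,dF$ when $v$ is unrestricted and when $v$ and $\phi$ are both nondecreasing. They asked for an extension to censored data.

This paper gives the sharp bounds when verified measurements are reported exactly and unverified ones are censored to closed sets by an arbitrary mechanism. One formula covers every integrable $\phi$, vector measurements, and monotonicity of $v$ in any partial order. The paper also determines how well the bounds can be estimated for scalar measurements, interval censoring, bounded $\phi$, nondecreasing $v\ge v_0>0$, and a verified fraction of at least $1/4$. If the unverified reports cover the verified values to a depth of at least $\theta$, in a sense defined below, the minimax error for a mean on $[0,1]$ has exact order $\min\{1,[\log(1/\theta)/(n\theta v_0)]^{1/2}\}$ for $\theta\le1/16$ and $v_0\le1/2$. Nonparametric maximum likelihood attains this rate without smoothness assumptions.

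**Keywords** Interval Censoring, Minimax Rate, Nondetect, Partial Identification.

## 1 Background

A laboratory that measures a trace pollutant obtains a concentration and the result of a test of the compound's identity. A pass shows that the concentration belongs to the pollutant. A failure leaves the question open, and the concentration is then often reported only as "nondetect" or as lying below some limit. The analyst knows neither whether such a measurement is relevant nor where it lies.

Lambert and Tierney (1997) resolved the first difficulty in the absence of the second. Their Theorem 1 gives the possible values of $T(F)=\int\phi\,dF$ when the verification probability $v$ is arbitrary. Their Theorem 2 does so for scalar measurements when $v$ and $\phi$ are nondecreasing. In their Love Canal analysis, where only unverified measurements were censored, they substituted fixed values for the censored ones and left a proper treatment open. They also observed that maximum likelihood fails to recover the interval when $v$ is nondecreasing.

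The closest later work is that of Dominitz and Sherman (2004), who derived sharp bounds for contaminated and corrupted samples with verification, with and without monotonicity restrictions. Horowitz and Manski (1995) treated such samples without verification. Aronow and Lee (2013), Miratrix, Wager and Zubizarreta (2018) and Bücker (2026) bound a mean when selection probabilities, or their ratios, are bounded. Beresteanu, Molchanov and Molinari (2011) and Galichon and Henry (2011) developed random set and transport methods for partial identification. I know of no earlier sharp bounds, or minimax rates, for an order restriction on $v$ combined with arbitrary censoring of the unverified data.

The combination behaves differently from either feature alone. When $v$ is monotone, the location of a censored measurement determines how many *other* unverified measurements can be relevant. As a result, every substitution of a single value for the censored measurements can give an interval that excludes the true mean.

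Section 2 sets out the model. Section 3 gives the sharp bounds, and Section 4 gives the minimax rate. Section 5 shows the failure of substitution, and Section 6 discusses the limits of the results. The proofs are in the appendix.

## 2 The Statistical Model

Let $C$ be Bernoulli$(\pi)$, and let $X\in\mathbb R^d$ have distribution $F$ if $C=1$ and $G$ if $C=0$. The verification indicator $Y$ satisfies
$$P(Y=1\mid X=x,C)=Cv(x).$$
We observe $(A,Y)$, where the *report* $A$ is a random closed set containing $X$. If $Y=1$, then $A=\{X\}$. If $Y=0$, the distribution of $A$ may depend on $(X,C)$ in any way. Nothing is assumed about $\pi$, $F$ or $G$.

The distribution $p$ of $(A,Y)$ consists of two measures,
$$\mu(dx)=P(Y=1,X\in dx),\qquad \nu(dA)=P(Y=0,A\in dA).$$
We assume that $\rho=P(Y=1)>0$. Write $\nu=\nu_0+\beta$, where $\nu_0$ is the part on single points and $\beta$ is the censored part. We also regard $\nu_0$ as a measure on $\mathbb R^d$, and let $o(x)$ be the density with respect to $\mu$ of its absolutely continuous part. Thus $o(x)$ is the odds against verification among exact reports of $x$.

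Assumptions about $v$ are described by a constant $v_0\in[0,1)$ and a $\sigma$-lattice $\mathcal D$, as in Brunk (1965). That is, $\mathcal D$ is a family of Borel sets that contains $\emptyset$ and $\mathbb R^d$ and is closed under countable unions and intersections. We require
$$v_0\le v\le1,\qquad \{v<t\}\in\mathcal D\ \text{ for all }t. \tag{1}$$
Taking $v_0=0$ imposes no lower limit. Taking $\mathcal D$ to be all Borel sets imposes no shape. The lower half-lines of $\mathbb R$ make $v$ nondecreasing, and the Borel lower sets of a partial order make $v$ nondecreasing in that order.

## 3 Identifiability

Which distributions $F$ could have produced $p$? Let $\mathcal F(p)$ be the set of those that do so for some $\pi$, $G$, censoring mechanism and $v$ satisfying (1).

The unknown quantity is $m(dx)=P(C=1,Y=0,X\in dx)$. For a finite measure $\nu'$ on reports, write $m\preceq\nu'$ if some measure $\Gamma$ on $\{(x,A):x\in A\}$ has first marginal $m$ and second marginal at most $\nu'$. Put $K=1/v_0-1\in(0,\infty]$. Then (1) says that $u=1/v-1$ belongs to
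$$\mathcal U=\{u:\mathbb R^d\to[0,K]\ :\ \{u>t\}\in\mathcal D\text{ for all }t\}.$$
Let $\mathcal M$ be the set of $m\preceq\nu$ such that $m=u\mu$ on $\{u<\infty\}$ for some $u\in\mathcal U$ with $\mu(u=\infty)=0$. Then
$$\mathcal F(p)=\left\{\frac{\mu+m}{\rho+m(\mathbb R^d)}:m\in\mathcal M\right\}. \tag{2}$$
Indeed, any model has $\mu=\pi vF$ and $m=\pi(1-v)F$, and the law of $(X,A)$ on $\{C=1,Y=0\}$ serves as $\Gamma$. Conversely, given $m$, $u$ and $\Gamma$, take $v=1/(1+u)$ and use $\Gamma$ as that law. Assign the remaining reports to $C=0$, with $X$ any measurable selection from $A$.

Two more quantities are needed to state the bounds. Let $g$ be a Borel function that is integrable for $\mu+\nu_0$.

The first accounts for regions where $v$ can vanish. Let $\mathcal N$ be the family of $\mu$-null members of $\mathcal D$ if $v_0=0$, and let $\mathcal N=\{\emptyset\}$ otherwise. Put $\gamma_N(A)=\sup_{A\cap N}g_+$, where an empty supremum is zero. Because $\mathcal N$ is closed under countable unions, some $N_*\in\mathcal N$ maximizes $\int\arctan\gamma_N\,d\nu$. Define $\gamma=\gamma_{N_*}$. Then $\gamma\ge\gamma_N$ $\nu$-almost everywhere for each $N\in\mathcal N$. For nondecreasing $v$ on the line with $v_0=0$, we may take $N_*$ to be the largest lower half-line of $\mu$-measure zero.

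The second depends on a Borel *price function* $\ell:\mathbb R^d\to[0,\infty]$. With $0\cdot\infty=0$, let
$$S_\ell(t)=\sup_{D\in\mathcal D}\int_D\big(g-\ell\,1\{o\le t\}\big)\,d\mu .$$
Now define
$$H(g)=\int\gamma\,d\nu_0+\sup_{M}\ \inf_\ell\left\{\int\max\Big(\gamma(A),\sup_A\ell\Big)\beta(dA)+\int_0^MS_\ell(t)\,dt\right\}, \tag{3}$$
where $M$ ranges over the finite numbers in $(0,K]$. If $v_0>0$, then $\gamma=0$ and we may set $M=K$.

**Theorem 1** *In the model of Section 2, let $\phi$ be Borel with $\int|\phi|\,d(\mu+\nu_0)<\infty$. The values of $T(F)=\int\phi\,dF$, over the $F\in\mathcal F(p)$ for which $\phi$ is integrable, form an interval. Its endpoints $T_L$ and $T_U$ are the unique solutions to*
$$\int(\phi-T_L)\,d\mu=H(T_L-\phi),\qquad \int(T_U-\phi)\,d\mu=H(\phi-T_U), \tag{4}$$
*except that $T_L=-\infty$ if $H(-\phi)=\infty$, and $T_U=\infty$ if $H(\phi)=\infty$. If there is no censoring, both endpoints are finite and attained.*

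To interpret (3), think of building $u$ from its level sets $D=\{u>t\}$. Where $o(x)>t$, the exact unverified measurements supply the mass needed at level $t$. Elsewhere the mass must come from censored reports, at price $\ell(x)$. Each censored report is valued at the best price it can obtain.

The formula simplifies in three cases.

**Corollary 1**

*(a) If $v$ is unrestricted, then $H(g)=\int\sup_Ag_+\,\nu(dA)$.*

*(b) If there is no censoring, then*
$$H(g)=\int\gamma\,d\nu_0+\int_0^K\max\left\{\int_Dg\,d\mu:\ D\in\mathcal D,\ o>t\ \ \mu\text{-a.e. on }D\right\}dt .$$

*(c) Suppose the censored reports are $A_1,\dots,A_k$, with probabilities $b_1,\dots,b_k>0$. Then the infimum in (3) equals the infimum of*
$$\sum_jb_j\lambda_j+\int_0^MS_{\ell_\lambda}(t)\,dt$$
*over $\lambda_j\ge\gamma(A_j)$. Here $\ell_\lambda(x)=\min\{\lambda_j:x\in A_j\}$, and an empty minimum is $\infty$.*

Without censoring, part (a) gives the equations in Theorem 1 of Lambert and Tierney. With censoring, it says that for unrestricted $v$ it is enough to substitute the extreme values of $\phi$ on each report.

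Part (b) removes from their Theorem 2 the requirements that $\phi$ be monotone and that the order be total. To recover their result, take $d=1$, $v_0=0$, and nondecreasing $v$ and $\phi$. For $g=c-\phi$, the best $D$ is the largest permitted half-line intersected with $\{\phi<c\}$. The second term in (b) becomes
$$\int(c-\phi)_+\Big(\frac1q-1\Big)d\mu,\qquad\text{where}\quad \frac1{q(x)}-1=\mu\text{-}\operatorname*{ess\,inf}_{z\le x}o(z).$$
This gives their equation for the lower bound, apart from the term $\int\gamma\,d\nu_0$. That term counts unverified measurements below all verified ones, where $v$ may be zero, and it vanishes if there are none. If $c$ is the verified mean of $\phi$, then $H(\phi-c)=0$, which gives their upper bound.

## 4 Estimation

In this section $d=1$, the reports are closed intervals (possibly unbounded or single points), and $v$ is nondecreasing with a known lower limit $v_0>0$.

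Every $p$ with $\rho>0$ is compatible with the model, as the choice $v=1$ shows. The nonparametric maximum likelihood estimate (mle) of $p$ from $n$ independent observations is therefore the empirical distribution $\hat p$. The mle's $\hat T_L$ and $\hat T_U$ are the bounds of Theorem 1 at $\hat p$. If no observation is verified, set both equal to zero.

These estimates solve finite linear-fractional programs. Let $t_1<t_2<\cdots$ be the distinct verified values, with multiplicities $n_k$. Assign a fraction $a_{kj}\ge0$ of the $j$th unverified report to each $t_k$ that it contains, subject to
$$\sum_ka_{kj}\le1,\qquad K\ge u_1\ge u_2\ge\cdots,\qquad\text{where } u_k=\sum_ja_{kj}/n_k.$$
Then $\hat T_L$ and $\hat T_U$ are the extreme averages of the $\phi(t_k)$ with weights $n_k(1+u_k)$.

Their accuracy depends on how well the unverified reports cover the verified values. Let
$$W(B)=P(Y=0,\ A\cap B\ne\emptyset).$$
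Call points $x_1<\cdots<x_r$ in the support of $\mu$ *separated* if $P(Y=0,A\subset(x_i,x_{i+1}))>0$ for every $i<r$. A single point counts as separated. The *depth* of $p$ is the infimum of $W(\{x_1,\dots,x_r\})/r$ over all $r\ge1$ and all separated points.

If no report lies in the interior of another, no report can cover two separated points, and the depth is simply the infimum of $W(\{x\})$ over the support of $\mu$. For an example with nested reports, cover that support by adjacent closed cells and suppose each unverified report is a union of consecutive cells. If each single cell is reported with probability at least $\theta$, the depth is at least $\theta$. Continuous uncensored data have depth zero.

Let $\mathcal P(\theta)$ be the set of all $p$ with $\rho\ge1/4$ and depth at least $\theta$, and put
$$R=\min\left\{1,\ \sqrt{\frac{\log(1/\theta)}{n\theta v_0}}\right\}.$$

**Theorem 2** *In the setting of this section, there are absolute constants $\kappa_1,\kappa_2>0$ such that the following hold for all $n\ge1$, $0<\theta\le1/16$ and $0<v_0\le1/2$.*

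*(a) For every Borel $\phi:\mathbb R\to[0,1]$, $p\in\mathcal P(\theta)$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$|\hat T_L-T_L|\le\kappa_2\sqrt{\frac{\log\{1/(\theta\delta)\}}{n\theta v_0}} .$$
*Moreover, $E|\hat T_L-T_L|\le\kappa_2R$. The same bounds hold for $\hat T_U$.*

*(b) If $\phi(x)=x$ on $[0,1]$, then every estimator $\tilde T$ satisfies*
$$\sup_{p\in\mathcal P(\theta)}E|\tilde T-T_L|\ge\kappa_1R .$$

Thus the mle, which does not use $\theta$, has the minimax order in $n$, $\theta$ and $v_0$ jointly, including the logarithm. If $\theta$ and $v_0$ vary with $n$, the lower bound on a mean on $[0,1]$ can be estimated uniformly consistently exactly when $n\theta v_0/\log(1/\theta)\to\infty$.

Large concentrations are nearly always verified, so it matters that depth is not needed everywhere. The bounds for $\hat T_L$ in (a) remain true if the depth is computed using only points in a lower half-line that contains $\{\phi<T_L\}$. This is also proved in the appendix.

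## 5 An Example

Take $\phi(x)=x$, $v_0=0$ and $v$ nondecreasing, with the following hypothetical $p$.

| Report | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{10\}$ | $[0,2]$ |
|---|---|---|---|---|---|
| Verified | .01 | .01 | .08 | .40 | 0 |
| Unverified | 0 | 0 | .40 | 0 | .10 |

Divide the censored mass equally between 1 and 2. Then every measurement can be relevant, with $v=1/6$ up to 3 and $v=1$ beyond 3. The mean of this $F$ is 5.62.

Corollary 1(c) shows that no smaller mean is possible. For $g(x)=5.62-x$, take $\lambda=\gamma([0,2])=5.62$. Then $S_{\ell_\lambda}(t)=.1796$ for $t<5$, and it is zero for $t\ge5$. Hence
$$H(g)\le .562+5(.1796)=1.46=\int(x-5.62)\,\mu(dx),$$
and $T_L=5.62$.

Now replace the censored reports by any one value in $[0,2]$. At least one of the points 1 and 2 then has no unverified mass, which forces $v=1$ there. Monotonicity forces $v(3)=1$, so all the unverified measurements at 3 are declared irrelevant. The computed lower bound is at least $4.27/.60>7.1$. Whichever value is substituted, the interval excludes a mean that could be the true one.

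## 6 Discussion

Under an order restriction, a censored report must be treated as mass that can be divided among several locations. Theorem 1 gives the value of the best division. Theorem 2 shows that reports which cover the verified values also stabilize estimation. The failure of maximum likelihood seen by Lambert and Tierney for continuous uncensored data occurs at depth zero. Over the classes $\mathcal P(\theta)$, no estimator of the lower bound on the mean improves on the mle's worst-case error by more than a constant factor.

The results have limits. Censoring of verified measurements is not covered, because it makes both factors in $m=u\mu$ unknown. Theorem 2 does not treat partial orders, unbounded $\phi$ or depth zero, and its upper bound requires $v_0>0$. Its constants have not been made explicit, so it gives a rate rather than a practical confidence interval.

## APPENDIX: PROOFS OF THEOREMS

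We use the following form of a theorem of Artstein (1983); see also Molchanov (2017, Theorem 1.4.8). For finite measures $m$ and $\nu'$,
$$m\preceq\nu'\iff m(B)\le\nu'\{A:A\cap B\ne\emptyset\}\ \text{ for all compact }B. \tag{5}$$
Artstein's theorem is the case of probability measures. To reduce to it, note that the inequalities force the mass of $m$ to be at most that of $\nu'$. Add one isolated point to every report, place the missing mass of $m$ there, and normalize.

Let $\mathcal C$ be the cone of nonnegative continuous functions with compact support. Condition (5) is equivalent to
$$\int\ell\,dm\le\int\sup_A\ell\ \nu'(dA)\quad\text{for all }\ell\in\mathcal C. \tag{6}$$
Indeed, $m\preceq\nu'$ implies this inequality for every Borel $\ell\ge0$. Conversely, taking $\ell=(1-j\operatorname{dist}(\cdot,B))_+$ and letting $j\to\infty$ gives (5).

Suprema of Borel functions over $A$ are universally measurable in $A$, and near-maximizers can be selected universally measurably. This follows from the measurability of analytic sets and the Jankov–von Neumann theorem (Kechris, 1995). The class $\mathcal U$ is convex and closed under countable suprema and infima, because the resulting level sets are obtained by countable unions and intersections.

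The first lemma uses the argument of Topkis (1978) for nested maximizers. Yang and Yang (2025) give related decompositions of monotone functions into nested sets.

**Lemma 1** *For each price function $\ell$, there is a $u^*\in\mathcal U$ such that $\{u^*>t\}$ attains $S_\ell(t)$ for almost every $t\in(0,K)$. For finite $M\le K$,*
$$\max_{u\in\mathcal U,\ u\le M}\int\{gu-\ell(u-o)_+\}\,d\mu=\int_0^MS_\ell(t)\,dt. \tag{7}$$

**Proof** Let $\Phi_t(D)=\int_D(g-\ell1\{o\le t\})\,d\mu$. This is nonincreasing in $t$, and $0\le S_\ell(t)\le\int g_+\,d\mu$. Because
$$\Phi_t(D\cup D')+\Phi_t(D\cap D')=\Phi_t(D)+\Phi_t(D'),$$
the shortfall of $D\cup D'$ from $S_\ell(t)$ is at most the sum of the shortfalls of $D$ and $D'$. Choose $D_j\in\mathcal D$ with shortfall at most $2^{-j}$. Then $\bigcup_{j\ge k}D_j$ has shortfall at most $2^{1-k}$, so $D^t=\limsup_jD_j$ is a maximizer by dominated convergence.

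For $t<t'$ and any $D\in\mathcal D$,
$$\Phi_t(D^{t'}\setminus D)\ge\Phi_{t'}(D^{t'}\setminus D)=\Phi_{t'}(D^{t'})-\Phi_{t'}(D^{t'}\cap D)\ge0.$$
Thus adding $D^{t'}$ to a maximizer at $t$ leaves a maximizer. For rational $t\in(0,K)$, let $B_t$ be the union of the $D^{t'}$ over rational $t'\in[t,K)$. These sets are maximizers and decrease with $t$.

Put $u^*(x)=\sup\{t:x\in B_t\}$, with an empty supremum equal to zero. For real $t\in[0,K)$, we have $\{u^*>t\}=\bigcup_{t'>t}B_{t'}\in\mathcal D$ and
$$\Phi_t(u^*>t)=\lim_{t'\downarrow t}\Phi_t(B_{t'})\ge\lim_{t'\downarrow t}S_\ell(t').$$
The last limit is $S_\ell(t)$ for all but countably many $t$, because $S_\ell$ is monotone. By Fubini's theorem, the integral on the left of (7) is $\int_0^M\Phi_t(u>t)\,dt$. It is therefore maximized by $u^*\wedge M$. ∎

**Proof of Theorem 1** Define
$$H^0(g)=\sup\left\{\int g\,dm:\ m\in\mathcal M,\ \int|g|\,dm<\infty\right\}.$$
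The first two steps show that $H^0=H$.

*Step 1: reduction to bounded odds.* Let $\mathcal Q_M$ be the set of pairs $(u,s)$ in which $u\in\mathcal U$, $u\le M$, and $s$ is a measurable function from reports to $[0,1]$. Put
$$V_M=\sup\left\{\int gu\,d\mu+\int(1-s)\gamma\,d\beta:\ (u,s)\in\mathcal Q_M,\ (u-o)_+\mu\preceq s\beta\right\}.$$
We claim that
$$H^0(g)=\int\gamma\,d\nu_0+\sup_MV_M. \tag{8}$$

Take $m\in\mathcal M$ that integrates $g$, with its $u$ and $\Gamma$, and let $N=\{u=\infty\}\in\mathcal N$. Consider the part of $\Gamma$ where $x\notin N$ and $A$ is a single point. Its first marginal is at most $\nu_0$ and at most $u\mu$, and hence at most $o\mu$. The part where $x\notin N$ and $A$ is censored therefore has first marginal at least $(u-o)_+\mu$. Write its second marginal as $s\beta$. Then $(u\wedge M,s)$ is feasible for $V_M$.

The part of $\Gamma$ where $x\in N$ has second marginal at most $\nu_0+(1-s)\beta$, and on it $g(x)\le\gamma(A)$ almost everywhere. So
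$$\int g\,dm\le\int gu\,d\mu+\int\gamma\,d\nu_0+\int(1-s)\gamma\,d\beta .$$
Dominated convergence as $M\uparrow K$ proves that the left side of (8) is at most the right.

Conversely, let $(u,s)$ be feasible for $V_M$, and let $0<\epsilon<1$. On $\{\gamma>0\}$, select $x(A)\in A\cap N_*$ with $g(x(A))>(1-\epsilon)\min\{\gamma(A),1/\epsilon\}$. Restrict $\nu_0+(1-s)\beta$ to $\{\gamma>0,\ g(x(A))\le j\}$, and let $\sigma$ be its image under this selection.

Then $u\mu+\sigma\preceq\nu$. The mass $(u\wedge o)\mu$ uses exact reports outside $N_*$, the mass $(u-o)_+\mu$ uses $s\beta$, and $\sigma$ uses $(1-s)\beta$ and exact reports in $N_*$. Changing $u$ to $\infty$ on $N_*$ shows that $u\mu+\sigma\in\mathcal M$. Letting $j\to\infty$ and then $\epsilon\to0$ completes the proof of (8).

*Step 2: prices.* If $\int\gamma\,d\beta=\infty$, then (3) and (8) are both infinite, the latter by taking $u=s=0$. Otherwise define
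$$L(u,s;\ell)=\int\{gu-\ell(u-o)_+\}\,d\mu+\int\Big\{(1-s)\gamma+s\sup_A\ell\Big\}d\beta .$$
By (6), $\inf_{\ell\in\mathcal C}L$ equals the objective of $V_M$ at feasible pairs and is $-\infty$ at all other pairs.

The set $\mathcal Q_M$ is convex and bounded in $L^2(\mu)\times L^2(\beta)$. It is also closed: a convergent sequence has an almost everywhere convergent subsequence, and $\mathcal U$ is closed under upper limits. Hence it is weakly compact. For $\ell\in\mathcal C$, the function $L$ is concave in $(u,s)$ and, by dominated convergence, norm continuous on $\mathcal Q_M$. It is therefore weakly upper semicontinuous. It is affine in $\ell$.

The minimax theorem of Fan (1953) allows a supremum and an infimum to be exchanged when the function is concave and upper semicontinuous on a compact convex set in the first argument and convex in the second. Thus
$$V_M=\inf_{\ell\in\mathcal C}\ \sup_{\mathcal Q_M}L .$$
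Maximizing over $s$ pointwise and over $u$ by (7) shows that $\sup_{\mathcal Q_M}L$ is the expression in braces in (3).

Allowing all price functions does not lower this infimum. If the expression in braces is finite, the inequality in (6), applied to that $\ell$, shows that the objective of every feasible pair is at most $L(u,s;\ell)$. Together with (8), this gives $H^0=H$.

*Step 3: the interval.* The set $\mathcal M$ is convex, since a mixture of two of its members is represented by the same mixture of their $u$'s and of their $\Gamma$'s. By (2), $T(F)$ varies continuously along segments in $\mathcal M$, so its values form an interval.

As in Lambert and Tierney's proof, and in fractional programming generally (Dinkelbach, 1967), we locate an endpoint as a root. Put
$$h(c)=\sup_m\int(c-\phi)\,d(\mu+m)=\int(c-\phi)\,d\mu+H(c-\phi), \tag{9}$$
where the supremum is over the $m\in\mathcal M$ that integrate $\phi$. This is a supremum of affine functions with slopes in $[\rho,1]$. Either it is infinite everywhere, or it is continuous with slope at least $\rho$ and has a unique zero. Also, $h(c)>0$ exactly when some possible $T(F)$ is less than $c$. This proves the assertion about $T_L$. Replacing $\phi$ by $-\phi$ gives the assertion about $T_U$.

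Finally, suppose $\beta=0$. Then $H(g)\le\int g_+\,d\nu_0<\infty$, and $\ell\equiv\infty$ is optimal in (3). The corresponding $u^*$ has $\mu(u^*>t\ge o)=0$ for almost all $t\in(0,K)$, so $u^*\le o$ almost everywhere. Let $m$ be $u^*\mu$ plus the restriction of $\nu_0$ to $N_*\cap\{g>0\}$. Then $m\in\mathcal M$, and $\int g\,dm=H(g)$ by Fubini's theorem. Taking $g=T_L-\phi$ and $g=\phi-T_U$ shows that the endpoints are attained. ∎

**Proof of Corollary 1** In (a), every $m\preceq\nu$ belongs to $\mathcal M$. To see this, let $u$ be the density of its absolutely continuous part, changed to $\infty$ on a $\mu$-null set that carries its singular part. Clearly $\int g\,dm\le\int\sup_Ag_+\,d\nu$, and selecting near-maximizers as in Step 1 approaches this bound.

Part (b) follows from the choice $\ell\equiv\infty$ and the existence of the maximizers $D^t$ in Lemma 1.

For (c), given $\ell$, put $\lambda_j=\max\{\gamma(A_j),\sup_{A_j}\ell\}$. Then $\ell_\lambda\ge\ell$, so $S_{\ell_\lambda}\le S_\ell$. Conversely, for any permitted $\lambda$, the first integral in braces in (3) at $\ell_\lambda$ is at most $\sum b_j\lambda_j$. ∎

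**Proof of Theorem 2(a)** Hats denote empirical versions. Let
$$\epsilon^2=\kappa\,\frac{\log\{1/(\theta\delta)\}}{n\theta v_0},$$
where $\kappa$ is a sufficiently large absolute constant. We show that $|\hat T_L-T_L|\le144\epsilon$ with probability at least $1-\delta$. Both quantities lie in $[0,1]$, so we may assume $\epsilon\le1/24$. Note that $1\le K\le1/v_0$.

Call $u\in\mathcal U$ *feasible for $p$* if $u\mu\preceq\nu$, and *feasible for $\hat p$* if $u\hat\mu\preceq\hat\nu$. The main point is that a slight shrinkage turns either kind of feasibility into the other.

*Step 1: the constraints that matter.* Call $B$ *reduced* if it is a union of disjoint compact intervals $I_1<\cdots<I_r$, each meeting the support of $\mu$, such that each open gap between consecutive intervals contains the unverified report with positive probability. Choosing a support point in each $I_i$ gives separated points, so
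$$W(B)\ge r\theta. \tag{10}$$

For feasibility for $p$, and almost surely for $\hat p$, it is enough to check (5) on reduced sets. First, every compact set is a decreasing limit of finite unions of compact intervals, and both sides of (5) converge along this limit. Next, intervals that miss the support of $\mu$ can be discarded. Finally, a gap that contains the report with probability zero can be filled in. This cannot decrease the left side of (5). It leaves the right side unchanged, because a report that meets the gap and neither neighboring interval lies inside the gap.

The last argument applies to $\hat p$ for all such gaps simultaneously. A report inside a gap lies inside an open subinterval of it with rational endpoints, so only countably many null events are involved.

*Step 2: the unverified reports.* Li, Long and Srinivasan (2001) proved the following for a class of events of Vapnik–Chervonenkis dimension $V$. If $n$ is at least an absolute constant times $\alpha^{-2}\theta^{-1}\{V\log(1/\theta)+\log(1/\delta)\}$, then with probability at least $1-\delta$ every event $E$ in the class satisfies
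$$|\hat P(E)-P(E)|\le\alpha\{\hat P(E)+P(E)+\theta\}.$$

Apply this with $\alpha=\epsilon/3$ to the events $\{Y=0,\ A\cap I\ne\emptyset,\ A\cap I'=\emptyset\}$, where $I$ and $I'$ are compact intervals and $I'$ may be empty. Apart from $Y=0$, these events are defined by four comparisons involving the endpoints of $A$, so their dimension is bounded by an absolute constant. With probability at least $1-\delta/2$, all of them satisfy
$$|\hat P(E)-P(E)|\le\epsilon\{P(E)+\theta\}.$$

Because $A$ is an interval, the first component of a reduced set $B$ that it meets is $I_i$ exactly when it meets $I_i$ and misses $I_{i-1}$, where $I_0=\emptyset$. Sum over these $r$ disjoint events and use (10) to obtain
$$|\hat W(B)-W(B)|\le\epsilon\{W(B)+r\theta\}\le2\epsilon W(B). \tag{11}$$

*Step 3: the verified measurements.* Represent the verified part of an observation by a uniform variable $Z$ on $(0,1)$. Here $Y=1$ when $Z<\rho$, and then $X=Q(Z)$, where $Q$ is the quantile function of $\mu$. For $f=1$ and $f=\phi$, write $\tilde f(z)=f(Q(z))$ for $z<\rho$, and $\tilde f(z)=0$ otherwise.

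Divide $(0,\infty)$ into cells $(z_{i-1},z_i]$, with $z_i=\{(1+i\theta)^2-1\}/K$. Their lengths $w_i=\theta\{2+(2i-1)\theta\}/K$ satisfy
$$\frac{\theta(1+i\theta)}K\le w_i\le\frac{3\theta}K\sqrt{1+Kz_{i-1}}. \tag{12}$$
Let $\Delta_i$ be the supremum of $|(\hat P-P)(\tilde f1_J)|$ over initial segments $J$ of cell $i$. Let $\Sigma_i$ be the sum of the $\tilde f(Z_k)$ over the observations in that cell, each multiplied by an independent random sign. Symmetrization and Lévy's maximal inequality (van der Vaart and Wellner, 1996) give, for $0<a\le1/2$,
$$Ee^{an\Delta_i}\le2Ee^{2a|\Sigma_i|}\le4\{1+w_i(\cosh2a-1)\}^n\le4e^{4nw_ia^2}.$$
Taking $a=\epsilon/8$ yields $P(\Delta_i>\epsilon w_i)\le4e^{-nw_i\epsilon^2/16}$.

Put $\Lambda=n\theta\epsilon^2/(16K)$, which is at least $\log\{16/(\theta\delta)\}$ when $\kappa\ge32$. The probability that $\Delta_i>\epsilon w_i$ for some $i$ and either $f$ is at most
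$$8\sum_{i\ge1}e^{-\Lambda(1+i\theta)}\le\frac{8e^{-\Lambda}}{\Lambda\theta}\le\frac\delta2 .$$
From now on, assume that this does not happen and that (11) holds.

Let $I$ be any interval and $D$ a lower half-line. Then $Q^{-1}(I\cap D)$ is an interval of length $\mu(I\cap D)$ inside $(0,\mu(D)]$. It consists of whole cells and at most two partial cells, and each partial cell is a difference of two initial segments. By (12),
$$\left|\int_{I\cap D}f\,d(\hat\mu-\mu)\right|\le\epsilon\left\{\mu(I\cap D)+\frac{12\theta}K\sqrt{1+K\mu(D)}\right\}.$$
For $u\in\mathcal U$, set $D=\{u>t\}$ and integrate over $0<t<K$. With $U=\int u\,d\mu$, Jensen's inequality gives
$$\left|\int_Ifu\,d(\hat\mu-\mu)\right|\le\epsilon\left\{\int_Iu\,d\mu+12\theta\sqrt{1+U}\right\}.$$

If $u$ is feasible for $p$, or if $u\equiv1$, then $U\le1$. If $u$ is feasible for $\hat p$, the last inequality with $I=\mathbb R$ and $f=1$ gives $U\le1+\epsilon(U+\frac34\sqrt{1+U})$, so $U\le2$. In all three cases,
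$$\left|\int_Ifu\,d(\hat\mu-\mu)\right|\le\epsilon\left\{\int_Iu\,d\mu+21\theta\right\}. \tag{13}$$
In particular, $\hat\rho\ge(1-\epsilon)\rho-21\epsilon\theta>0$.

*Step 4: comparison of the two problems.* Let $u$ be feasible for $p$ or for $\hat p$. Sum (13) over the components of a reduced set $B$ and use (10):
$$\left|\int_Bu\,d(\hat\mu-\mu)\right|\le\epsilon\left\{\int_Bu\,d\mu+21W(B)\right\}.$$
If $u$ is feasible for $p$, this and (11) give
$$\int_Bu\,d\hat\mu\le(1+22\epsilon)W(B)\le\frac{1+22\epsilon}{1-2\epsilon}\hat W(B).$$
If $u$ is feasible for $\hat p$, they give
$$\int_Bu\,d\mu\le\frac{1+23\epsilon}{1-\epsilon}W(B).$$
In either case, Step 1 shows that $u'=(1-24\epsilon)u$ is feasible for the other problem.

Let $0\le c\le1$. In the problem for which $u$ is feasible, replacing $u$ by $u'$ changes the objective in (9) by at most $24\epsilon$. By (13),
$$\left|\int(c-\phi)(1+u')\,d(\hat\mu-\mu)\right|\le2\epsilon(1+21\theta)+2\epsilon(2+21\theta)\le12\epsilon .$$
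Hence $|\hat h(c)-h(c)|\le36\epsilon$ on $[0,1]$. Since $\hat h(\hat T_L)=h(T_L)=0$ and $h$ has slope at least $1/4$, we obtain $|\hat T_L-T_L|\le144\epsilon$. Integrating this tail bound gives the bound on the expectation. Replacing $\phi$ by $1-\phi$ treats $\hat T_U$.

It remains to prove the remark after Theorem 2. Let $D_0\supset\{\phi<T_L\}$ be a lower half-line, and restrict both problems to functions $u$ that vanish outside $D_0$. Step 1 then needs only support points in $D_0$, so the restricted lower bounds satisfy $|\hat T_0-T_0|\le144\epsilon$. For $c\le T_L$, the restriction changes neither $h(c)$ nor $\hat h(c)$, because replacing $u$ by $u1_{D_0}$ preserves feasibility and cannot decrease the objective. Thus $T_0=T_L$, and either $\hat T_L=\hat T_0$ or $T_L<\hat T_L\le\hat T_0$. The bound follows in both cases. ∎

**Proof of Theorem 2(b)** We use the standard method of testing one distribution against a mixture (Tsybakov, 2009). Let $k=\lfloor1/(16\theta)\rfloor$ and
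$$\eta^2=\min\left\{\frac14,\ \frac{2k\log(1+k)}{nv_0}\right\}.$$
Choose distinct $x_1,\dots,x_k$ in $[0,1/4)$. Let $X$ have mass $1/(4k)$ at each $x_j$, mass $1/4$ at $1/4$, and mass $1/2$ at 1. All reports are exact.

Under $p_0$, let $P(Y=1\mid X=x)$ be $v_0$ for $x\le1/4$ and $1/2$ for $x=1$. Under $p_j$, change this probability at $x_j$ alone, to $(1+\eta)v_0\le3/4$. Every support point has unverified mass at least $1/(16k)\ge\theta$, and $\rho\ge1/4$. So all these distributions belong to $\mathcal P(\theta)$.

Under $p_0$, the function $u=K1\{x\le1/4\}$ is feasible. It gives $\mu+m$ mass $1/(4k)$ at each $x_j$ and mass $1/4$ at each of $1/4$ and 1. The resulting mean $c$ lies in $[5/12,1/2]$, and $T_L(p_0)\le c$.

Under $p_j$, monotonicity forces $v(1/4)\ge v(x_j)\ge(1+\eta)v_0$. So $\mu+m$ has mass at most $1/\{4(1+\eta)\}$ at $1/4$, at most $1/(4k)$ at each $x_i$, and at least $1/4$ at 1. Comparing with the preceding measure gives
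$$\int(x-c)\,d(\mu+m)\ge\Big(c-\frac14\Big)\frac{\eta}{4(1+\eta)}\ge\frac\eta{36}.$$
Since $\mu+m$ has mass at most one, $T_L(p_j)\ge c+\eta/36$.

The likelihood ratio of $p_j$ to $p_0$ is $1+\xi_j$, where $\xi_j=\eta1\{X=x_j\}(Y-v_0)/(1-v_0)$. Under $p_0$, the $\xi_j$ have mean zero and disjoint supports, and $E\xi_j^2\le\eta^2v_0/(2k)$. The chi-square divergence of $k^{-1}\sum_jp_j^n$ from $p_0^n$ is therefore
$$\frac{(1+E\xi_1^2)^n-1}k\le\frac{\exp\{n\eta^2v_0/(2k)\}-1}k\le1 .$$
Their total variation distance is then at most $1/2$. Hence the test that rejects $p_0$ when $\tilde T>c+\eta/72$ errs with probability at least $1/4$ under one of $p_0,\dots,p_k$. The expected error of $\tilde T$ under that distribution is at least $\eta/288$. Finally, $k\ge1/(32\theta)$ and $\log(1+k)\ge\frac15\log(1/\theta)$, so $\eta$ is at least an absolute constant times $R$. ∎
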